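# A short proof of the Wu–Ye error bound theorem for lower semicontinuous functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Ye showed that a proper lower semicontinuous function on a complete metric space has an error bound below a given level if it takes some value below that level and every point with a positive value below that level admits a descent step at a uniform rate. We give a short direct proof, with the same hypotheses and the same constant. It consists of one inequality and one telescoping sum, and it uses no variational principle, partial order or nested sets. We then deduce their criteria with exponents on complete spaces and their characterizations of error bounds for proper lower semicontinuous convex functions on Banach spaces (reflexive ones for the primal characterizations).

**Key words.** error bound – lower semicontinuity – descent condition – subdifferential – lower Dini derivative

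*Mathematics Subject Classification:* 49J52, 90C26, 90C31

## 1. Introduction

Throughout, $(X,d)$ is a metric space and $f:X\to(-\infty,+\infty]$ is a proper function, so that $\operatorname{dom}f:=\{x: f(x)<+\infty\}\neq\emptyset$. We write
$$S:=\{x\in X: f(x)\le 0\},\qquad f(x)_+:=\max\{f(x),0\},\qquad d_S(x):=\inf_{s\in S}d(x,s),$$
with $\inf\emptyset=+\infty$. An *error bound* with constant $\mu>0$ below the level $0<\epsilon\le+\infty$ is the estimate
$$d_S(x)\le\mu f(x)_+\quad\forall x\in f^{-1}(-\infty,\epsilon).$$

The central result of Wu and Ye [15, Theorem 3], restated as Theorem 1 below, derives both this estimate and the nonemptiness of $S$ from a pointwise descent condition, for $X$ complete and $f$ lower semicontinuous (l.s.c.). It extends a result of Ng and Zheng [12], and its original proof combines theorems of Takahashi [14] and Hamel [7] with a truncation argument. Such results are now usually obtained in a few lines from Ekeland's variational principle [5]; see [1], [3, Proposition 3.1] and [8, Theorem 3.1]. This moves the difficulty into the cited principle: Theorem 1 applied to $f-\inf f$ contains Takahashi's theorem, which is equivalent to Ekeland's [13].

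The purpose of this note is to prove Theorem 1 from the definitions, more simply than by the known routes. Section 2 gives the proof and compares it with its closest predecessors. Sections 3 and 4 deduce the remaining sufficient conditions of [15] on complete spaces and its two characterization theorems for convex functions. The statements are those of [15], and the contribution is the proof of Theorem 1. We do not treat the sufficient conditions of [15] for incomplete spaces.

## 2. Error bounds for nonconvex functions

Repeating arbitrary descent steps need not lead to $S$, because the steps may shrink too quickly. We therefore measure the *surplus* of a step, that is, the decrease of a multiple of $f_+$ minus the distance travelled, and always take at least half of the best surplus available.

**Theorem 1** ([15, Theorem 3]). *Let $(X,d)$ be complete, let $f$ be proper and l.s.c., and let $\mu>0$ and $0<\epsilon\le+\infty$. Assume that $f^{-1}(-\infty,\epsilon)\ne\emptyset$ and that for every $x\in f^{-1}(0,\epsilon)$ there is $x'\in f^{-1}[0,\epsilon)$ with*
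$$0<d(x,x')\le\mu[f(x)-f(x')].\tag{1}$$
*Then $S\neq\emptyset$ and $d_S(x)\le\mu f(x)_+$ for all $x\in f^{-1}(-\infty,\epsilon)$.*

*Proof.* Fix $\lambda>\mu$, put $g:=\lambda f_+$, and define
$$u(x):=\sup_{y\in\operatorname{dom}f}\,[\,g(x)-g(y)-d(x,y)\,]\qquad(x\in X).$$
As a supremum of l.s.c. functions, $u$ is l.s.c. On $\operatorname{dom}f$ we have $0\le u\le g<+\infty$. Since $\lambda>\mu$, taking $y=x'$ shows that $u>0$ on $f^{-1}(0,\epsilon)$.

Let $f(x_0)<\epsilon$. Given $x_n$, choose $x_{n+1}\in\operatorname{dom}f$ achieving at least half of the supremum $u(x_n)$, with $x_{n+1}=x_n$ if $u(x_n)=0$. That is,
$$d(x_n,x_{n+1})+\tfrac12u(x_n)\le g(x_n)-g(x_{n+1}).\tag{2}$$
Summing (2) and using $g\ge0$ gives
$$\sum_{n\ge0}d(x_n,x_{n+1})+\tfrac12\sum_{n\ge0}u(x_n)\le g(x_0).$$
Hence $u(x_n)\to0$, and $(x_n)$ converges to some $z$ with $d(x_0,z)\le g(x_0)$. By (2), $g(x_n)\le g(x_0)$ for all $n$, so lower semicontinuity yields $g(z)\le g(x_0)<\lambda\epsilon$ and $u(z)=0$. Thus $f(z)<\epsilon$ and $z\notin f^{-1}(0,\epsilon)$, which means $z\in S$. So $d_S(x_0)\le\lambda f(x_0)_+$, and we let $\lambda\downarrow\mu$. □

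*Remark 1* (Comparison with earlier proofs). The shortest earlier arguments we know, counting the proofs of the principles they invoke, are of two kinds. Both construct a sequence of finite length, as we do. Both then need a further argument about sets of admissible steps to identify its limit $z$.

(a) The standard proof of Ekeland's principle (see [6]) uses the sets $T(x)=\{y:d(x,y)\le g(x)-g(y)\}$ and nearly minimizes $g$ over $T(x_n)$. One checks that these sets are closed, that they are nested, and that they shrink to a point. Then $T(z)\subset\bigcap_nT(x_n)=\{z\}$.

(b) The closest predecessor is the "long orbit or empty value" principle of Ivanov and Zlateva [10]; see also [9] and [11, Example 5.5]. It already dispenses with an order. It works with the strict steps $\{y:d(x,y)<g(x)-g(y)\}$ and chooses one whose *length* exceeds half of the supremum of the lengths, truncated at $1$. If the process does not stop, one shows that a step $y$ admissible at $z$ is admissible at infinitely many $x_n$. Comparing $d(x_n,y)$ with the chosen lengths then gives a contradiction.

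The half-supremum rule, and the observation that strict descent persists near a point, are thus present in (b). What we change is the quantity being maximized. The best surplus is an l.s.c. function on all of $X$, and it appears in the same telescoping sum as the step lengths. The further argument in (a) or (b) therefore reduces to the single inequality $u(z)\le\liminf u(x_n)=0$. We have not found this proof in the literature.

*Remark 2.* The ingredients are classical. On $\operatorname{dom}f$, the function $g-u=\inf_y[g(y)+d(\cdot,y)]$ is the Pasch–Hausdorff envelope of $g$, and (2) is an inexact proximal step with $d$ in place of $d^2$. The summed inequality resembles the energy inequality for metric gradient flows. Domínguez Corella [4] derives Ekeland-type principles from the latter, assuming that a flow exists.

When $X$ is a normed space, the *lower Dini derivative* of $f$ at $x\in\operatorname{dom}f$ in the direction $h$ is
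$$f^-(x;h):=\liminf_{t\to0^+}\frac{f(x+th)-f(x)}{t}.$$
The infinitesimal form of Theorem 1 follows as in [12, 15].

**Theorem 2** ([15, Theorem 4]). *Let $X$ be a Banach space, let $f$ be proper and l.s.c., and let $\mu>0$ and $0<\epsilon\le+\infty$. Assume that $f^{-1}(-\infty,\epsilon)\neq\emptyset$ and that for every $x\in f^{-1}(0,\epsilon)$ there is a unit vector $h$ with $f^-(x;h)\le-\mu^{-1}$. Then $S\ne\emptyset$ and $d_S\le\mu f_+$ on $f^{-1}(-\infty,\epsilon)$.*

*Proof.* Let $\lambda>\mu$ and $x\in f^{-1}(0,\epsilon)$. There are arbitrarily small $t>0$ with $f(x+th)\le f(x)-t/\lambda$, and $f>0$ near $x$ by lower semicontinuity. So some $x'=x+th\in f^{-1}(0,\epsilon)$ satisfies (1) with $\lambda$ in place of $\mu$. Apply Theorem 1 and let $\lambda\downarrow\mu$. □

## 3. Error bounds with exponents

As in [15], exponents are handled by a change of function. The next theorem covers the assertions of [15, Theorems 5 and 6] for complete spaces.

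**Theorem 3.** *Let $(X,d)$ be complete, let $f$ be proper and l.s.c., and let $\mu,\beta>0$ and $0<\epsilon\le+\infty$, with $f^{-1}(-\infty,\epsilon)\ne\emptyset$.*

(i) *If for every $x\in f^{-1}(0,\epsilon)$ there is $x'\in f^{-1}[0,\epsilon)$ with $0<d(x,x')\le\mu[f(x)^\beta-f(x')^\beta]$, then $S\neq\emptyset$ and $d_S\le\mu(f_+)^\beta$ on $f^{-1}(-\infty,\epsilon)$.*

(ii) *If $X$ is a Banach space and for every $x\in f^{-1}(0,\epsilon)$ there is a unit vector $h$ with $f^-(x;h)\le-\mu^{-1}f(x)^{1-\beta}$, then $S\neq\emptyset$ and $d_S\le(\mu/\beta)(f_+)^\beta$ on $f^{-1}(-\infty,\epsilon)$.*

*Proof.* Part (i) is Theorem 1 for the function $(f_+)^\beta$ and the level $\epsilon^\beta$.

For (ii), let $\mu<\nu<\lambda$ and $x\in f^{-1}(0,\epsilon)$. Choose $t_n\downarrow0$ such that $y_n:=x+t_nh$ satisfies
$$f(x)-f(y_n)\ge t_nf(x)^{1-\beta}/\nu.$$
Together with lower semicontinuity, this gives $f(y_n)\to f(x)>0$. For large $n$, the mean value theorem provides $c_n\to f(x)$ with
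$$f(x)^\beta-f(y_n)^\beta=\beta c_n^{\beta-1}[f(x)-f(y_n)]\ge\frac{\beta t_n}{\nu}\Big(\frac{c_n}{f(x)}\Big)^{\beta-1}\ge\frac{\beta t_n}{\lambda}.$$
Apply (i) with the constant $\lambda/\beta$ and let $\lambda\downarrow\mu$. □

## 4. Error bounds for l.s.c. convex functions

For convex $f$ on a normed space, let $\partial f(x)$ be the set of $\xi\in X^*$ with $f(y)\ge f(x)+\langle\xi,y-x\rangle$ for all $y\in X$. The subdifferential characterization in [15] is proved using Ekeland's principle, Clarke's calculus and an earlier error bound theorem for abstract subdifferentials. It also follows from Theorem 1 and the standard lemma below, in the manner of [2] and [1]. The lemma uses the following consequence of the Hahn–Banach theorem: a real-valued continuous convex function on a normed space has a subgradient at every point.

**Lemma 1.** *Let $f$ be proper and convex on a normed space $X$, let $x\in\operatorname{dom}f$ and let $a>0$. If $f(y)\ge f(x)-a\|y-x\|$ for all $y\in X$, then some $\xi\in\partial f(x)$ has $\|\xi\|\le a$.*

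*Proof.* Put $p(w):=\inf_y[f(y)+a\|w-y\|]$. The hypothesis gives $|p(w)-f(x)|\le a\|w-x\|$, so $p$ is real-valued and $p(x)=f(x)$. Moreover $p$ is convex and $a$-Lipschitz, and $p\le f$. Any $\xi\in\partial p(x)$ therefore has norm at most $a$ and belongs to $\partial f(x)$. □

**Theorem 4** ([15, Theorem 7]). *Let $X$ be a Banach space, let $f$ be proper, l.s.c. and convex, and let $\mu>0$. The following are equivalent:*

(i) *$\|\xi\|\ge\mu^{-1}$ whenever $x\in f^{-1}(0,+\infty)$ and $\xi\in\partial f(x)$.*

(ii) *$S\ne\emptyset$ and, for some $0<\epsilon<+\infty$, $\|\xi\|\ge\mu^{-1}$ whenever $x\in f^{-1}(0,\epsilon)$ and $\xi\in\partial f(x)$.*

(iii) *$S\neq\emptyset$ and, for some $0<\epsilon<+\infty$, $d_S\le\mu f_+$ on $f^{-1}(0,\epsilon)$.*

(iv) *$d_S\le\mu f_+$ on $X$.*

*Proof.* (i)⇒(iv) and (ii)⇒(iii). In the first case set $\epsilon=+\infty$. Let $\lambda>\mu$ and $x\in f^{-1}(0,\epsilon)$. By Lemma 1 with $a=\lambda^{-1}$, some $y$ satisfies $\|x-y\|<\lambda[f(x)-f(y)]$, and necessarily $y\neq x$. By convexity the same inequality holds with $x'=x+t(y-x)$ in place of $y$, for every $0<t\le1$. For small $t$ we also have $f(x')>0$. Apply Theorem 1 with the constant $\lambda$ and let $\lambda\downarrow\mu$.

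(iii)⇒(iv). Let $0<f(x)<+\infty$ and fix $t\in(0,1)$ with $tf(x)<\epsilon$. For $s\in S$, the point $y=s+t(x-s)$ satisfies $f(y)\le tf(x)<\epsilon$. Hence
$$d_S(x)\le\|x-y\|+d_S(y)\le(1-t)\|x-s\|+t\mu f(x).$$
Taking the infimum over $s\in S$ gives $t\,d_S(x)\le t\mu f(x)$.

(iv)⇒(i) and (ii). Since $f$ is proper, (iv) forces $S\neq\emptyset$. Let $0<f(x)<+\infty$ and $\xi\in\partial f(x)$. Then $f(x)\le f(x)-f(s)\le\|\xi\|\,\|x-s\|$ for all $s\in S$. Therefore $f(x)\le\|\xi\|\,d_S(x)\le\mu\|\xi\|f(x)$. □

For convex $f$, the lower Dini derivative is the directional derivative $f'(x;h)$. In a reflexive Banach space, every point has a nearest point in each nonempty closed convex set. As in [15], this makes the conditions of Section 2 necessary as well as sufficient.

**Theorem 5** ([15, Theorem 8]). *Let $X$ be a reflexive Banach space, let $f$ be proper, l.s.c. and convex, and let $\mu>0$ and $0<\epsilon\le+\infty$. Statements* (i)–(iv) *of Theorem 4 hold if and only if $f^{-1}(-\infty,\epsilon)\neq\emptyset$ and every $x\in f^{-1}(0,\epsilon)$ satisfies* (a) *below. The same is true with* (b), (c) *or* (d) *in place of* (a).

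(a) *Some $x'\in f^{-1}[0,\epsilon)$ satisfies $0<\|x-x'\|\le\mu[f(x)-f(x')]$.*

(b) *For each $\lambda>\mu$, some $x'\in f^{-1}[0,\epsilon)$ satisfies $0<\|x-x'\|\le\lambda[f(x)-f(x')]$.*

(c) *There are $\tau>0$ and a unit vector $h$ with $f'(x+th;h)\le-\mu^{-1}$ for all $t\in[0,\tau)$.*

(d) *There is a unit vector $h$ with $f'(x;h)\le-\mu^{-1}$.*

Taking $\epsilon$ finite and infinite yields the eight conditions (v)–(xii) of [15, Theorem 8].

*Proof.* Clearly (a) implies (b), and (c) implies (d). If $f^{-1}(-\infty,\epsilon)\neq\emptyset$ and (b) or (d) holds throughout $f^{-1}(0,\epsilon)$, then (iii) follows from Theorem 1 (letting $\lambda\downarrow\mu$) or from Theorem 2, respectively.

Conversely, assume (iv), so that $S\ne\emptyset$. Given $x\in f^{-1}(0,\epsilon)$, let $s=x+\tau h$ be a nearest point to $x$ in $S$, where $\|h\|=1$ and $\tau=d_S(x)>0$. For $0\le t<\tau$, the point $w=x+th$ satisfies $d_S(w)=\tau-t$, and hence $0<f(w)\le f(x)$. By convexity and (iv), for $0<r\le\tau-t$,
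$$\frac{f(w+rh)-f(w)}{r}\le\frac{f(s)-f(w)}{\tau-t}\le-\frac{f(w)}{d_S(w)}\le-\frac1\mu.$$
Letting $r\downarrow0$ gives (c). Taking $t=0$ and $r=\tau/2$ gives (a), with $x'=x+\tau h/2$. □
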